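\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true]{hyperref}

\renewcommand{\geq}{\geqslant}
\renewcommand{\leq}{\leqslant}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\newcommand{\OCP}{\mathbf{(OCP)}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}

\title{Optimal Neumann control of a string with boundary tracking: A short proof of the explicit formulas in finite and infinite horizon}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
A string of unit length and unit wave speed, clamped at one end, is to be brought to rest in time $T\geq 2$ by a Neumann control at the other end. The cost is a convex combination of the squared $L^2$ norms of the control and of the slope at the clamped end. Gugat, Tr\'elat and Zuazua found the optimal control when $T$ is an even integer, and when $T=+\infty$ and the slope has positive weight.

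We give a short, self-contained proof of their theorem. Up to a constant, the cost is the integral of a single square. In infinite horizon this square can be made to vanish, and in finite horizon it is minimized by the Cauchy--Schwarz inequality in $\R^n$. The argument yields existence, uniqueness and the formulas together, for every real $T\geq 2$. When the slope has positive weight, it also shows that the optimal energy decays exponentially, uniformly in $T$.
\end{abstract}

\section{Introduction}

An optimal control problem has the turnpike property if, over a long horizon, its solutions stay near a steady state for most of the time. General results of this kind are proved in \cite{PZ} for linear partial differential equations and in \cite{TZ} for nonlinear ordinary differential equations; see \cite{survey} for a survey. Gugat, Tr\'elat and Zuazua \cite{GTZ} gave an example with boundary control in which the property can be read off from closed formulas. Our purpose is to derive these formulas by a simpler argument.

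The system is
\begin{equation}\label{wave}
\begin{split}
&\partial_{tt}y=\partial_{xx}y \quad\text{in } (0,T)\times(0,1),\\
&y(t,0)=0,\qquad \partial_x y(t,1)=u(t),\qquad y(0,\cdot)=y_0,\qquad \partial_t y(0,\cdot)=y_1 .
\end{split}
\end{equation}
Throughout, $y_0\in H^1(0,1)$ with $y_0(0)=0$, $y_1\in L^2(0,1)$ and $u\in L^2(0,T)$ are real-valued. Solutions are taken continuous in time with values in $H^1(0,1)$, and $C^1$ in time with values in $L^2(0,1)$. Their energy is
\[
E(t)=\int_0^1\left(\partial_x y(t,x)^2+\partial_t y(t,x)^2\right)dx .
\]
For $\lambda\in[0,1]$ and $T\in[2,+\infty]$, the problem $\OCP_\lambda^T$ is to minimize
\[
J_\lambda^T(u)=\int_0^T\left((1-\lambda)\,\partial_x y(t,0)^2+\lambda\,u(t)^2\right)dt
\]
over the admissible controls. If $T<+\infty$, a control is admissible when $y(T,\cdot)=\partial_t y(T,\cdot)=0$. If $T=+\infty$, we assume $\lambda<1$, as in \cite{GTZ}, and every control of finite cost is admissible.

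For $\lambda=1$, the optimal control was computed by Gugat \cite{Gugat}. The main theorem of \cite{GTZ} asserts existence and uniqueness for all the above values of $(\lambda,T)$, gives the optimal control for even and for infinite $T$, and bounds the energy for infinite $T$. The proof there is a verification. After writing the state in terms of traveling waves, one checks that the announced control is admissible. One then splits the first variation of the cost into integrals over unit intervals, rearranges the sums, and shows by a second-order recurrence that the result is zero. This is carried out once for even $T$ and once more for $T=+\infty$. We know of no other proof of the whole theorem.

Related methods have since been developed for infinite horizon problems. Hastir, Jacob and Zwart \cite{HJZ} transform networks of waves into discrete-time systems, to which they apply linear-quadratic theory and a matrix Riccati equation. Hastir and Jacob \cite{HJ} complete the square by means of the energy balance, for energy preserving systems with collocated input and output. Krener \cite{Krener} completes the square for the wave equation and solves the resulting Riccati equation frequency by frequency.

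We keep the traveling waves of \cite{GTZ}, and we cut time into slices as in \cite{GTZ,HJZ}. The optimization is then done by one identity, \eqref{square} below, whose proof uses only the translation invariance of the integral, followed by the Cauchy--Schwarz inequality. There is no candidate to guess, no variation to compute, and no second-order recurrence or Riccati equation to solve. The endpoint weights $\lambda=0,1$ and the horizons that are not even integers need no separate argument. The proof is contained in Sections \ref{sec_wp} and \ref{sec_proof}, and uses no result from the papers just cited.

\section{A general remark}

The idea behind the proof is classical, and we recall it in finite dimension. Let $y'=Ay+Bu$, and let $P$ be a symmetric matrix with $A^*P+PA-PBB^*P+C^*C=0$. Differentiating $\langle Py,y\rangle$ shows that every trajectory ending at $y(T)=0$ satisfies
\[
\int_0^T\left(|Cy|^2+|u|^2\right)dt=\langle Py(0),y(0)\rangle+\int_0^T|u+B^*Py|^2\,dt .
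\]
The problem thus becomes one of minimal norm control for the closed-loop system, with the new input $u+B^*Py$. See Brockett \cite{Brockett} and Willems \cite{Willems}, and \cite{Nto} for another way of solving problems with zero terminal state from infinite horizon ones.

For the string, the square can be found without knowing $P$. With $s=\sqrt{1-\lambda}$, the symbol of the cost as a quadratic form in the traveling wave factors as
\[
4s^2+(1-s^2)\,|e^{i\xi}+e^{-i\xi}|^2=|(1+s)e^{i\xi}+(1-s)e^{-i\xi}|^2 .
\]
This is an elementary case of the Fej\'er--Riesz factorization, and of the spectral factorization method in optimal control (see \cite{WW}). Our contribution is to apply it to $\OCP_\lambda^T$, where it leaves only a scalar least squares problem. The proofs below do not depend on this section.

\section{The main results}

\subsection{Explicit formulas}

We write $\N=\{0,1,2,\dots\}$ and $0^0=1$, and we set
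\[
s=\sqrt{1-\lambda},\qquad
z=-\frac{1-s}{1+s}=\frac{-\lambda}{2-\lambda+2\sqrt{1-\lambda}}\in[-1,0],\qquad
S_m=\sum_{j=0}^{m-1}z^{2j},
\]
with $S_0=0$. Note that $z=-1$ only for $\lambda=1$. The initial data are encoded in the function $F\in L^2(\R)$ that vanishes outside $(-1,1)$ and satisfies
\[
F(\pm x)=\tfrac12\left(y_0'(x)\pm y_1(x)\right),\qquad x\in(0,1).
\]
For $t\in(0,2)$, let $n(t)$ be the number of $k\in\N$ such that $t+2k<T$. If $T$ is finite, then $n(t)\geq1$ takes at most two values. If $T$ is an even integer, then $n(t)=T/2$.

\begin{theorem}\label{main}
Let $T\in[2,+\infty]$ and $\lambda\in[0,1]$, with $\lambda<1$ if $T=+\infty$. Then $\OCP_\lambda^T$ has exactly one optimal control $u_\lambda^T$. It is given as follows, for almost every $t\in(0,2)$ and every integer $k$ with $0\leq k<n=n(t)$.
\begin{enumerate}
\item Let $T<+\infty$.
\begin{itemize}
\item If $\lambda=1$, then
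\begin{equation}\label{uone}
u_1^T(t+2k)=\frac{(-1)^k}{n}\,F(t-1).
\end{equation}
In particular, $u_1^T$ is $2$-anti-periodic, hence $4$-periodic.
\item If $\lambda<1$, then
\begin{equation}\label{ufinite}
u_\lambda^T(t+2k)=\frac{1+z}{1-z^{2n}}\left(z^k-z^{2n-1-k}\right)F(t-1).
\end{equation}
\end{itemize}
\item Let $T=+\infty$. Then
\begin{equation}\label{uinfinite}
u_\lambda^\infty(t+2k)=(1+z)\,z^k\,F(t-1).
\end{equation}
In particular, $u_0^\infty=u_1^2$ on $(0,2)$.
\end{enumerate}
In all cases, the energy of the optimal state satisfies
\begin{equation}\label{decay}
E(t+2k)\leq |z|^{2k}\int_0^1\left(y_0'(x)^2+y_1(x)^2\right)dx
\end{equation}
for all $t\in[0,2]$ and $k\in\N$ with $t+2k\leq T$.
\end{theorem}

This contains \cite[Theorem 1]{GTZ}, where $z$ is called $z_\lambda$, the formulas are stated for $T=2n$ and $T=+\infty$, and \eqref{decay} is stated for $T=+\infty$ with an unspecified constant. Indeed, for $0<\lambda<1$, the right-hand side of \eqref{ufinite} equals $z^kf_+(t)+z^{-k}f_-(t)$ with
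\[
f_\pm(t)=\frac{1+z^{\pm1}}{1-z^{\pm2n}}\,F(t-1),
\]
which is the form used there. For $\lambda=0$ we have $z=0$, and that form must be read after clearing denominators, that is, as \eqref{ufinite}.

\begin{remark}
The excluded pair $(\lambda,T)=(1,+\infty)$ is degenerate. Without a condition at infinity, $u=0$ is the unique minimizer. If one requires $E(t)\to0$, the controls \eqref{uone} with $T=2n$, extended by zero, have cost $\|F\|_{L^2}^2/n$. The infimum is then $0$, and it is attained only for zero data, since $u=0$ conserves the energy.
\end{remark}

\begin{remark}\label{rem_identity}
In the original variables, the key identity \eqref{square} says that every admissible control satisfies
\[
J_\lambda^T(u)=s\int_0^1\left((y_0')^2+y_1^2+2s\,y_0'y_1\right)dx+\int_0^T\big(u(t)+s\,\partial_t y(t,1)\big)^2dt .
\]
For $T=+\infty$, it exhibits both the optimal value and the optimal feedback $u=-\sqrt{1-\lambda}\;\partial_t y(\cdot,1)$ of \cite[Remark 3]{GTZ}. The identity is derived in this form in Section \ref{sec_constant}.
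\end{remark}

\subsection{Consequence: uniform turnpike estimate}

\begin{corollary}\label{cor}
Let $0<\lambda<1$ and $\mu=-\ln|z|>0$. For every $T\in[2,+\infty]$ and every finite $t\in[0,T]$, the optimal state satisfies
\[
E(t)\leq e^{-\mu(t-2)}E(0).
\]
For $\lambda=0$, the optimal state is at rest from time $2$ on.
\end{corollary}

This is \eqref{decay} with $k=\lfloor t/2\rfloor$. The bound has no term growing near $t=T$, because the target is the turnpike itself.

\begin{remark}
In the arXiv version of \cite{GTZ}, Corollary 1 has the weight $e^{-\mu t(T-t)}$, with constants independent of $T$. For $0<\lambda<1$ this is too strong: when $T=2n$, formulas \eqref{traces} and \eqref{wopt} below give $E(2)=z^2(S_{n-1}/S_n)^2E(0)$, which tends to $z^2E(0)$ as $n\to+\infty$. Corollary \ref{cor} can be used in its place. The main theorem of \cite{GTZ} is not affected.
\end{remark}

\section{Proofs}

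\subsection{Well-posedness and traveling waves}\label{sec_wp}

For a solution of the wave equation, $(\partial_t\mp\partial_x)(\partial_x y\pm\partial_t y)=0$, so $\partial_x y\pm\partial_t y$ depends only on $t\pm x$. This gives d'Alembert's formula $y(t,x)=\alpha(t+x)-\beta(t-x)$, with $\alpha$ and $\beta$ of class $H^1$ on bounded intervals. The condition $y(t,0)=0$ means that $\alpha=\beta$ on $(0,T)$, so $\alpha$ and $\beta$ are restrictions of one function on $(-1,T+1)$. If $w$ is its derivative, then
\[
y(t,x)=\int_{t-x}^{t+x}w,\qquad
\partial_x y=w(t+x)+w(t-x),\qquad
\partial_t y=w(t+x)-w(t-x).
\]
Conversely, since translations are continuous in $L^2$, every $w$ that is square integrable on bounded intervals defines in this way a solution of the required regularity, vanishing at $x=0$. The initial conditions mean that $w=F$ on $(-1,1)$, and we have
\begin{equation}\label{traces}
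u(t)=w(t+1)+w(t-1),\qquad \partial_x y(t,0)=2w(t),\qquad E(t)=2\int_{t-1}^{t+1}w^2 .
\end{equation}
Given $u$, the first relation determines $w$ successively on $(1,3)$, $(3,5)$, and so on up to $T+1$. Hence \eqref{wave} has a unique solution.

We extend $w$ by zero outside $(-1,T+1)$. If $T<+\infty$, then $u$ is admissible if and only if $E(T)=0$, that is, $w=0$ on $(T-1,T+1)$. If $T=+\infty$, then $\lambda<1$, and by \eqref{traces} the conditions $u\in L^2(0,+\infty)$ and $J_\lambda^\infty(u)<+\infty$ together are equivalent to $w\in L^2(\R)$. So \eqref{traces} is a bijection between the admissible controls and
\[
W=\left\{w\in L^2(\R)\ :\ w=F \text{ on } (-\infty,1),\quad w=0\text{ on }(T-1,+\infty)\right\},
\]
the last condition being void for $T=+\infty$.

\subsection{Proof of Theorem \ref{main}}\label{sec_proof}

For $w\in W$ and $t\in\R$, put
\begin{align*}
p(t)&=4s^2\,w(t)^2+(1-s^2)\big(w(t+1)+w(t-1)\big)^2,\\
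q(t)&=\big((1+s)\,w(t+1)+(1-s)\,w(t-1)\big)^2 .
\end{align*}
By \eqref{traces}, $J_\lambda^T(u)=\int_0^Tp$. Expanding the squares and using translation invariance,
\[
\int_\R p=2(1+s^2)\int_\R w^2+2(1-s^2)\int_\R w(t+1)\,w(t-1)\,dt=\int_\R q .
\]
For $t>T$ both $p$ and $q$ vanish, and for $t<0$ they depend only on $F$. Therefore $V=\int_{-\infty}^0(q-p)$ is independent of the control, and
\begin{equation}\label{square}
J_\lambda^T(u)=V+(1+s)^2\int_0^T\big(w(t+1)-z\,w(t-1)\big)^2dt .
\end{equation}
For $t\in(0,2)$ and $k\in\N$, write $w_k(t)=w(t-1+2k)$ and $d_k=w_{k+1}-zw_k$. Then $w_0(t)=F(t-1)$ and $u(t+2k)=w_k(t)+w_{k+1}(t)$ for $k<n(t)$. By \eqref{square}, it remains to minimize over $W$ the quantity
\begin{equation}\label{reduced}
\int_0^2\ \sum_{0\leq k<n(t)}d_k(t)^2\,dt .
\end{equation}

\subsubsection{Case $T<+\infty$}

Fix $t$, and let $n=n(t)$. The terminal condition says that $w_k=0$ for $k\geq n$. Hence, by telescoping,
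\[
\sum_{k=0}^{n-1}z^{n-1-k}d_k=w_n-z^nw_0=-z^nw_0 .
\]
The vector $(z^{n-1-k})_{0\leq k<n}$ has squared norm $S_n\geq1$. By the Cauchy--Schwarz inequality,
\[
\sum_{k=0}^{n-1}d_k^2\geq\frac{z^{2n}w_0^2}{S_n},
\]
with equality if and only if $d_k=-z^{2n-1-k}w_0/S_n$ for all $k<n$. Since $S_m-S_{m-1}=z^{2m-2}$, the sequence that starts at $w_0$ and has these values of $d_k$ is
\begin{equation}\label{wopt}
w_k=z^k\,\frac{S_{n-k}}{S_n}\,w_0,\qquad 0\leq k\leq n .
\end{equation}
It satisfies $w_n=0$ and $|w_k|\leq|w_0|$, so, as $t$ varies, it defines an element of $W$. This element attains the lower bound for almost every $t$, and no other element does. It is therefore the unique minimizer of \eqref{reduced}. The corresponding control is
\[
u(t+2k)=w_k+w_{k+1}=\frac{z^k+z^{k+1}+\dots+z^{2n-2-k}}{1+z^2+\dots+z^{2n-2}}\,F(t-1).
\]
Summing the geometric progressions gives \eqref{uone} for $z=-1$ and \eqref{ufinite} for $|z|<1$.

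\subsubsection{Case $T=+\infty$}

The quantity \eqref{reduced} is zero if and only if $w_k=z^kw_0$ for all $k$. Since $|z|<1$, this defines an element of $W$, which is thus the unique minimizer. Its control $w_k+w_{k+1}$ is \eqref{uinfinite}.

\subsubsection{Energy estimate}

In both cases, the minimizer satisfies $|w_k|\leq|z|^k|w_0|$ for all $k\in\N$. By \eqref{traces}, for $t\in[0,2]$ with $t+2k\leq T$,
\[
E(t+2k)=2\int_t^2w_k^2+2\int_0^tw_{k+1}^2\leq 2|z|^{2k}\int_0^2w_0^2=|z|^{2k}E(0).
\]
This is \eqref{decay}, and the proof of Theorem \ref{main} is complete. \hfill$\Box$

\subsection{The identity of Remark \ref{rem_identity}}\label{sec_constant}

The value of $V$ was not needed above, but it is easy to compute. The cross terms cancel in $q-p$, and $w(t-1)=0$ for $t<0$, so
\[
V=2s(1+s)\int_{-1}^1F^2-4s^2\int_{-1}^0F^2=s\int_0^1\left((y_0')^2+y_1^2+2s\,y_0'y_1\right)dx .
\]
Moreover, $q(t)=\big(u(t)+s\,\partial_t y(t,1)\big)^2$ on $(0,T)$. Inserting both expressions in \eqref{square} gives the identity.

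\section{Conclusion}

On admissible trajectories, the cost of $\OCP_\lambda^T$ measures, up to a constant, the failure of the damping law $u=-\sqrt{1-\lambda}\;\partial_t y(\cdot,1)$. This law multiplies a wave by $z$ at each round trip. In infinite horizon it is obeyed exactly. In finite horizon, a residue $z^nF$ would remain after $n$ round trips, and the optimal control removes it at least squares cost. This explains the two exponentials in \eqref{ufinite}: up to normalization, the decreasing one comes from the damping and the increasing one from the correction.

The argument depends on the fact that all waves return after the same delay. We do not know whether an equally elementary one exists for networks of strings with incommensurable lengths, or for wave equations in several space dimensions.

\end{document}
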